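# Convergence and Cycling of Dual-Space Gauss-Newton Iterations Restarted from the Background

Claude

*Autonomous unpublished manuscript*

**Abstract**

In their basic form, dual-space conjugate-gradient solvers for regularized nonlinear least squares start every inner loop from the background state instead of the current outer iterate. This paper asks whether the resulting Gauss-Newton iteration converges when the problem is almost linear. We assume exact arithmetic, a fixed number $k$ of inner iterations, preconditioning by the background covariance alone, and no step rejection. The scaled problem has initial misfit at most one, Gauss-Newton Hessians with spectrum in $[1,\kappa]$, and a Jacobian with Lipschitz constant $\varepsilon$. If $\kappa\le2$, the iteration converges for every $k$ once $\varepsilon$ is below a threshold depending only on $\kappa$. If $\kappa>2$, the worst-case threshold is of exact order $(\kappa-1)^{-k}$, and cycles occur for arbitrarily weak nonlinearity. The largest persistent oscillation, over all $k$ and all dimensions, is then of exact order $\varepsilon^{1/(\Gamma-1)}$ as $\varepsilon\to0$, where $\Gamma=\Gamma(\kappa)$ solves an explicit scalar equation and $\Gamma\sim0.6627\sqrt\kappa$ for large $\kappa$. The main tool is a sensitivity theorem: for $\kappa>2$ and bounded right-hand sides, conjugate-gradient iterates are Hölder continuous in the data, uniformly in the iteration number and the dimension, and the best exponent is $1/\Gamma$. All implied constants depend on $\kappa$ only.

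**Keywords:** Data assimilation, dual-space minimization, truncated Gauss-Newton method, conjugate-gradient methods, sensitivity analysis, limit cycles

## 1 Introduction

This paper studies the outer loop of dual-space methods for nonlinear least-squares problems with a quadratic penalty. Such problems arise in variational data assimilation, where $n$ unknowns are estimated from $m$ observations and a background state $x_b$. They are usually solved by a truncated Gauss-Newton method, in which each linearized problem receives a limited number of conjugate-gradient (CG) iterations (Courtier, Thépaut and Hollingsworth 1994). We refer to (Daužickaitė et al. 2025) for a recent survey.

When $m\ll n$, the Restricted Preconditioned Conjugate Gradient method (RPCG) of Gratton and Tshimanga (2009) reproduces the primal CG iterates using vectors of length $m$. Gratton, Gürol and Toint (2010) supplied it with quasi-Newton preconditioners and a Steihaug-Toint truncation. Every algorithm in their report starts from the multiplier $\lambda_0=0$, which corresponds to the state $x_b$. The current outer iterate therefore determines the linearization, but the inner loop does not start from it. An augmented variant of RPCG allows other starting points (Gratton and Tshimanga 2009). Our subject is the basic variant.

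The convergence theory of truncated Gauss-Newton methods (Gratton, Lawless and Nichols 2007) requires the inner residual to be a fraction of the current gradient. A fixed number of iterations started from $x_b$ does not ensure this, and the limit, if there is one, is in general only an approximate minimizer. One would still expect a limit to exist for almost linear problems. The iteration is stationary after one step in the linear case, and the exact Gauss-Newton map is a strong contraction in the almost linear case. Is this expectation correct?

The answer depends on how the $k$-th CG iterate varies with the matrix and the right-hand side. The closest earlier work is that of Gratton, Titley-Peloquin, Toint and Tshimanga (2014), who computed its Jacobian with respect to the right-hand side in terms of the residual polynomial. Carpraux, Godunov and Kuznetsov (1996) obtained condition numbers for given Krylov bases. Eicke, Louis and Plato (1990) showed that CG iterates can be discontinuous in the data of an ill-posed problem, and Ding and Trogdon (2024) developed a perturbation theory for spectral measures with regular densities. We need a bound valid for all spectra in $[1,\kappa]$, all dimensions and all $k$ at once. To our knowledge, the sharp form of such a bound was not known.

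The purpose of this paper is to derive that bound and use it to answer the question, for a fixed inner budget and without second-level preconditioning or step rejection. The expectation turns out to be correct uniformly in $k$ if the observations are no more accurate than the background ($HBH^T\preceq R$). Under any weaker bound $HBH^T\preceq(\kappa-1)R$, it is false. Each additional inner iteration then divides the admissible worst-case nonlinearity by $\kappa-1$, up to a constant overall factor. We also determine the exact order of the largest oscillation.

The paper is organized as follows. Section 2 describes the iteration and proves the sensitivity theorem for CG. Section 3 derives convergence results for the outer loop and constructs cycles showing that they are sharp. Section 4 contains conclusions and open questions. A polynomial inequality is proved in the appendix.

## 2 Conjugate Gradients Restarted from the Background

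### 2.1 Problem Formulation

We consider the problem

$$\min_x\ \tfrac12\|x-x_b\|_{B^{-1}}^2+\tfrac12\|\mathcal H(x)-y\|_{R^{-1}}^2,$$

where $B$ and $R$ are symmetric positive definite. Setting $v=B^{-1/2}(x-x_b)$ and $h(v)=R^{-1/2}(\mathcal H(x)-y)$ gives the cost function

$$\mathcal J(v)=\tfrac12\|v\|^2+\tfrac12\|h(v)\|^2, \tag{2.1}$$

with the background at $v=0$. Norms are Euclidean or spectral. If $H(v)$ is the Jacobian of $h$, the problem linearized at $v$ is solved by the solution $w$ of $A(v)w=b(v)$, where

$$A(v)=I+H(v)^TH(v),\qquad b(v)=H(v)^Td(v),\qquad d(v)=H(v)v-h(v). \tag{2.2}$$

We write $w_k(A,b)$ for the $k$-th CG iterate for $Aw=b$ started from zero, and $r_k=b-Aw_k$ for its residual. If CG terminates earlier, we set $w_k=A^{-1}b$. System (2.2) is the scaled form of equation (2.13) of (Gratton et al. 2010). Their Algorithm 2.3 with $G=I$ generates the iterates $w_k$, so the outer loop is as follows.

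**Algorithm 2.1: Truncated Gauss-Newton restarted from the background**

1. Choose $v^0$ and an integer $k\ge1$.
2. For $j=0,1,\dots$, set $v^{j+1}=\Phi_k(v^j)$, where $\Phi_k(v)=w_k(A(v),b(v))$.

Let $\mathbb B$ be the closed unit ball. For $\kappa>1$ and $0<\varepsilon\le1$, we denote by $\mathcal P(\kappa,\varepsilon)$ the class of problems (2.1), of any dimensions, such that

$$\|h(0)\|\le1,\qquad \|H(v)\|^2\le\kappa-1,\qquad \|H(v)-H(v')\|\le\varepsilon\|v-v'\| \tag{2.3}$$

for all $v,v'\in\mathbb B$. Thus $\varepsilon$ measures the nonlinearity and the spectrum of $A(v)$ lies in $[1,\kappa]$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. The symbols $O(\cdot)$ and $\asymp$ refer to such constants.

Taylor's theorem gives $\|d(v)\|\le1+\varepsilon/2$ on $\mathbb B$. Since $\|(I+H^TH)^{-1}H^T\|\le1/2$, we have $\|A(v)^{-1}b(v)\|\le3/4$. CG iterates started from zero increase in norm (Steihaug 1983), and hence $\Phi_k$ maps $\mathbb B$ into itself. Moreover,

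$$d(v)-d(v')=[h(v')-h(v)-H(v)(v'-v)]+(H(v)-H(v'))v'$$

has norm at most $2\varepsilon\|v-v'\|$. It follows that, on $\mathbb B$,

$$\|b(v)\|\le2\sqrt\kappa,\qquad \|A(v)-A(v')\|+\|b(v)-b(v')\|\le C\varepsilon\|v-v'\|. \tag{2.4}$$

### 2.2 A polynomial inequality

We now define the exponent that governs our results. For $\Gamma>1$, the function $\cosh(\Gamma a)/\sinh a$ attains its minimum over $a>0$. This minimum is continuous and strictly increasing in $\Gamma$, with range $(1,\infty)$. For $\kappa>2$ there is therefore a unique $\Gamma=\Gamma(\kappa)>1$ such that

$$\min_{a>0}\frac{\cosh(\Gamma a)}{\sinh a}=\sqrt{\kappa-1}. \tag{2.5}$$

For instance, $\Gamma(9)=2$, $\Gamma(100)\approx6.63$ and $\Gamma(10^4)\approx66.3$. The substitution $s=\Gamma a$ shows that $\Gamma/\sqrt\kappa$ tends to $\max_{s>0}s/\cosh s=0.6627\ldots$ as $\kappa\to\infty$.

From now on, $a$ denotes a minimizer in (2.5), so that

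$$\Gamma\tanh a=\coth(\Gamma a). \tag{2.6}$$

The affine map $L(u)=1+(1+u)/(2\sinh^2a)$ satisfies

$$L(-\cosh2a)=0,\qquad L(-1)=1,\qquad L(1)<\kappa,\qquad L(\cosh2\Gamma a)=\kappa. \tag{2.7}$$

We write $\|Q\|_\infty$ for the maximum of $|Q|$ on $[1,\kappa]$.

**Lemma 2.1** *Suppose that $\kappa>2$. Let $Q$ be a nonconstant real polynomial whose zeros $\theta_i$ are simple, lie in $[1,\kappa]$ and satisfy $\sum_i|Q'(\theta_i)|^{-1}\le\kappa^2$. Then*

$$\|Q\|_\infty\le C\,|Q(0)|^\Gamma .$$

The proof is given in the appendix. What matters is that $C$ does not depend on the degree.

### 2.3 Sensitivity of the inner iterates

Let $I\preceq A\preceq\kappa I$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and note that $\varrho<\kappa-1$. For each $l\ge0$, the scaled Chebyshev polynomial $q_l$ of degree $l$ satisfies $q_l(0)=1$ and $\|q_l\|_\infty\le2\varrho^l$. Since CG minimizes the $A^{-1}$-norm of the residual, comparing $r_k$ with $q_{k-j}(A)r_j$ gives

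$$\|r_k\|\le2\sqrt\kappa\,\varrho^{k-j}\|r_j\|\qquad(0\le j\le k). \tag{2.8}$$

If $r_k\neq0$, the vectors $b,\dots,A^kb$ are independent. In that case $r_k=p(A)b$, where $p(0)=1$ and the coefficients of the residual polynomial $p$ depend smoothly on $(A,b)$.

The next lemma bounds the derivative of $r_k$. Its proof uses associated polynomials, as in the rounding-error analysis of the Lanczos recurrence (Meurant and Strakoš 2006).

**Lemma 2.2** *Suppose that $r_k\ne0$, and let $\dot r$ be the derivative of $r_k$ in a direction $(\dot A,\dot b)$ with $\dot A$ symmetric. Then*

$$\|\dot r\|\le C\Lambda\,(\|\dot b\|+\|b\|\,\|\dot A\|)$$

*holds with $\Lambda=(\kappa-1)^k$. If $\kappa>2$, it also holds with $\Lambda=(\|b\|/\|r_k\|)^{\Gamma-1}$.*

**Proof.** Let $\eta=\|r_k\|/\|b\|$. The orthonormal Lanczos vectors $u_0=b/\|b\|,u_1,\dots,u_k$ satisfy

$$\gamma_{j+1}u_{j+1}=(A-\mu_jI)u_j-\gamma_ju_{j-1},\qquad 0<\gamma_j\le\kappa,$$

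where we set $u_{-1}=0$ and $\gamma_0=1$. For $0\le i\le j\le k$, let $T_{i,j}$ be the principal submatrix of the Lanczos tridiagonal matrix with indices $i,\dots,j-1$, and define

$$Q_{i,j}(t)=\frac{\det(tI-T_{i,j})}{\gamma_i\gamma_{i+1}\cdots\gamma_j},$$

an empty determinant being one. The $j-i$ zeros of $Q_{i,j}$ are simple and lie in $[1,\kappa]$. For fixed $i$, these polynomials satisfy the Lanczos recurrence in $j$, starting from $Q_{i,i-1}=0$ and $Q_{i,i}=1/\gamma_i$. In particular,

$$Q_{0,j}(A)b=\|b\|u_j,\qquad r_j=\frac{Q_{0,j}(A)b}{Q_{0,j}(0)},\qquad |Q_{0,j}(0)|=\frac{\|b\|}{\|r_j\|}. \tag{2.9}$$

We first reduce the lemma to a bound on these polynomials. Let $D_j$ be the derivative of $Q_{0,j}(A)b$ with the coefficients of $Q_{0,j}$ held fixed. Then $D_0=\dot b$, $D_{-1}=0$ and

$$\gamma_{j+1}D_{j+1}=(A-\mu_jI)D_j-\gamma_jD_{j-1}+\|b\|\dot Au_j,$$

so that

$$D_j=Q_{0,j}(A)\dot b+\|b\|\sum_{i=1}^jQ_{i,j}(A)\dot Au_{i-1}. \tag{2.10}$$

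Put $U=[u_0,\dots,u_{k-1}]$. The derivative $\dot p$ of the residual polynomial vanishes at zero, and therefore $\dot p(A)b=AUz$ for some vector $z$. Hence

$$\dot r=AUz+D_k/Q_{0,k}(0).$$

For $j<k$, the relation $r_k^TQ_{0,j}(A)b=0$ holds for all nearby data with $Q_{0,j}$ held fixed. Differentiating it gives $|u_j^T\dot r|\le\eta\|D_j\|$. Since $U^TAU\succeq I$, we obtain $\|z\|\le\eta\sum_{j\le k}\|D_j\|$. With (2.10), this yields

$$\|\dot r\|\le(\kappa+1)\,\eta\,(\|\dot b\|+\|b\|\,\|\dot A\|)\sum_{0\le i\le j\le k}\|Q_{i,j}\|_\infty. \tag{2.11}$$

We next bound the values at zero. For $1\le i\le j$, the cofactor formula gives

$$\frac{|Q_{i,j}(0)|}{|Q_{0,j}(0)|}=\frac{\gamma_1\cdots\gamma_{i-1}\det T_{i,j}}{\det T_{0,j}}=\big|(T_{0,j}^{-1})_{i-1,0}\big|\le2\varrho^{i-1}.$$

The inequality is the decay argument of Demko, Moss and Smith (1984). With $T=T_{0,j}$, the matrix $T^{-1}-q_{i-1}(T)T^{-1}$ is a polynomial in $T$ of degree less than $i-1$, so its $(i-1,0)$ entry vanishes. Using (2.8) and (2.9), we deduce that

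$$|Q_{i,j}(0)|\le C\varrho^{\,i+k-j}/\eta\qquad(0\le i\le j\le k). \tag{2.12}$$

Since $|1-t/\theta|\le\kappa-1$ for $t,\theta\in[1,\kappa]$, it follows that

$$\|Q_{i,j}\|_\infty\le(\kappa-1)^{j-i}|Q_{i,j}(0)|\le\frac{C(\kappa-1)^k}{\eta}\Big(\frac{\varrho}{\kappa-1}\Big)^{i+k-j}.$$

Summing the geometric series in $i$ and in $k-j$ in (2.11) proves the first assertion.

Now let $\kappa>2$. For $i<j$, the function $1/Q_{i,j}(t)$ equals $\gamma_i\gamma_j$ times the corner entry of $(tI-T_{i,j})^{-1}$. Its residues are thus $\gamma_i\gamma_j$ times the products of the first and last components of orthonormal eigenvectors. By the Cauchy-Schwarz inequality, their moduli sum to at most $\kappa^2$, and Lemma 2.1 applies. The conclusion of that lemma also holds for the constant $Q_{i,i}\ge1/\kappa$. Hence (2.12) gives

$$\|Q_{i,j}\|_\infty\le C\varrho^{\,\Gamma(i+k-j)}\eta^{-\Gamma}.$$

Summing in (2.11) proves the second assertion. □

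The second bound deteriorates only when the residual is small, and then the residual has little room to vary. This observation gives a global result.

**Theorem 2.3** *Let $(A,b)$ and $(A',b')$ be data of the same dimension, with symmetric matrices whose spectra lie in $[1,\kappa]$ and right-hand sides of norm at most $2\sqrt\kappa$. Let $\delta=\|A-A'\|+\|b-b'\|$. Then, for every $k\ge1$,*

$$\|w_k-w_k'\|\le\|r_k-r_k'\|+C\delta\qquad\text{and}\qquad\|r_k-r_k'\|\le C(\kappa-1)^k\delta. \tag{2.13}$$

*If $\kappa>2$, then also*

$$\|w_k-w_k'\|+\|r_k-r_k'\|\le C\delta^{1/\Gamma}. \tag{2.14}$$

*If, in addition, the $k$-th residual has norm at least $\tau>0$ on the whole segment joining the data, then*

$$\|r_k-r_k'\|\le C\tau^{1-\Gamma}\delta. \tag{2.15}$$

**Proof.** The first inequality follows from

$$A(w_k-w_k')=(b-b')-(r_k-r_k')-(A-A')w_k'.$$

The segment joining the data satisfies the same spectral and norm bounds, so (2.15) follows by integrating Lemma 2.2.

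The residual is continuous along the segment, even where it vanishes. Indeed, at such a point $(A_0,b_0)$ there is a polynomial $q$ of degree at most $k$ with $q(0)=1$ and $q(A_0)b_0=0$. The residual for nearby data $(\tilde A,\tilde b)$ then has norm at most $\sqrt\kappa\|q(\tilde A)\tilde b\|$.

Fix $\tau>0$. From each endpoint, follow the segment until the residual norm is first at most $\tau$, or to the other endpoint if this never happens. Lemma 2.2 applies on the parts traversed, and gives

$$\|r_k-r_k'\|\le2\tau+C\Lambda\delta,$$

with $\Lambda=(\kappa-1)^k$ or, if $\kappa>2$, with $\Lambda=\tau^{1-\Gamma}$. Letting $\tau\to0$ in the first case completes (2.13). Taking $\tau=\delta^{1/\Gamma}$ in the second proves (2.14), since $\delta\le C$. □

Combining (2.13) with the classical bound (2.8) would only give a Hölder exponent of order $1/(\sqrt\kappa\log\kappa)$. We show in Section 3.2 that the exponent $1/\Gamma$ cannot be improved.

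## 3 The Outer Iteration

### 3.1 Convergence Properties

By (2.4), the exact Gauss-Newton map $\Phi_\infty(v)=A(v)^{-1}b(v)$ has Lipschitz constant $C\varepsilon$ on $\mathbb B$. For small $\varepsilon$ this is at most $1/2$, and $\Phi_\infty$ has a unique fixed point $v^*$. Since $\nabla\mathcal J(v)=A(v)v-b(v)$, this is the only stationary point in $\mathbb B$. It is the global minimizer, because $\mathcal J(0)\le1/2\le\mathcal J(v)$ for $\|v\|\ge1$.

Writing $r_k(v)$ for the inner residual at $v$, we then have

$$\|\Phi_k(v)-v^*\|\le\|r_k(v)\|+\tfrac12\|v-v^*\|. \tag{3.1}$$

By (2.8), Algorithm 2.1 therefore always satisfies $\limsup_j\|v^j-v^*\|\le C\varrho^k$. This does not tell us whether it converges.

**Theorem 3.1** *For each $\kappa>1$ there is $\varepsilon_0>0$ with the following properties. Consider Algorithm 2.1 applied to a problem in $\mathcal P(\kappa,\varepsilon)$, with $\varepsilon\le\varepsilon_0$ and $v^0\in\mathbb B$.*

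*(i) If $\varepsilon(\kappa-1)^k\le\varepsilon_0$, the iterates converge linearly to a limit that is independent of $v^0$ and lies within $C\varrho^k$ of $v^*$. If $\kappa\le2$, this is the case for every $k$.*

*(ii) If $\kappa>2$, then for every $k$ either the iterates converge or*

$$\limsup_{j\to\infty}\|v^j-v^*\|\le C\varepsilon^{1/(\Gamma-1)}.$$

**Proof.** By (2.4) and (2.13), $\Phi_k$ has Lipschitz constant $C\varepsilon(1+(\kappa-1)^k)$. Under the assumption of (i), this is at most $1/2$ if $\varepsilon_0$ is small enough. The contraction principle and (3.1) prove (i).

For (ii), put $\omega=\varepsilon^{1/(\Gamma-1)}$, and let $X_j$ be the image of $\mathbb B$ under $j$ applications of $\Phi_k$. These sets are compact and nested. By (2.4) and (2.14), their diameters satisfy

$$\operatorname{diam}X_{j+1}\le C(\varepsilon\operatorname{diam}X_j)^{1/\Gamma}.$$

The limit of the diameters is thus at most $C\omega$, and some $X=X_j$ has diameter at most $C\omega$.

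Let $Y$ be the convex hull of the data $(A(v),b(v))$ for $v\in X$. Its diameter is at most $C\varepsilon\omega=C\omega^\Gamma$. By (2.14), the $k$-th residual varies by at most $C_1\omega$ on $Y$, where $C_1$ depends only on $\kappa$. Let $K$ be a constant, chosen below.

Suppose first that $\|r_k(v)\|\ge(C_1+K)\omega$ for some $v\in X$. Then the residual has norm at least $K\omega$ throughout $Y$. By (2.13) and (2.15), the Lipschitz constant of $\Phi_k$ on $X$ is at most

$$C\varepsilon\big(1+(K\omega)^{1-\Gamma}\big)=C\varepsilon+CK^{1-\Gamma}.$$

We choose $K$ and $\varepsilon_0$, depending only on $\kappa$, so that this is at most $1/2$. Since $\Phi_k(X)\subset X$, the iterates converge.

Otherwise $\|r_k(v)\|<(C_1+K)\omega$ on $X$, and (3.1) gives the stated bound. □

The proof shows that, for small $\varepsilon$, convergence can only fail when the inner problems are solved accurately, with residuals $O(\varepsilon^{1/(\Gamma-1)})$.

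### 3.2 Limit cycles

We now show that both parts of Theorem 3.1 are sharp. The examples are linear except for two observations, which depend on a single variable and trace a circle. Their Gauss-Newton Hessian is constant. Unobserved variables may be added without affecting the iteration, so that $m\ll n$ can always be arranged.

**Lemma 3.2** *Let $\kappa>2$ and $0<\varepsilon\le1$, and let $A_0$ be diagonal with entries in $(1,\kappa]$. Let $p$ be the $k$-th residual polynomial for the matrix $\operatorname{diag}(A_0,\kappa)$ and a right-hand side $(b_0,s_1)$ with $s_1\ne0$. Let $\xi_1=s_1(1-p(\kappa))/\kappa$ be the last component of the corresponding iterate. Suppose that*

$$\|(A_0-I)^{-1/2}b_0\|\le\tfrac12,\qquad|\xi_1|\le1,\qquad|p(\kappa)|\ge1+4\kappa/\varepsilon. \tag{3.2}$$

*Then there is a problem in $\mathcal P(\kappa,\varepsilon)$ for which Algorithm 2.1 with $v^0=0$ has period two from $v^1$ on. The last component of its iterates alternates between $0$ and $\xi_1$.*

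**Proof.** Put $S=(A_0-I)^{1/2}$, $\sigma=\sqrt{\kappa-1}>1$ and $\phi=\varepsilon/\sigma$. For $v=(z,\xi)$ and a parameter $\beta$, define

$$h(z,\xi)=\Big(Sz-S^{-1}b_0,\ \ \frac\sigma\phi\sin\phi\xi-\frac{s_1}\sigma,\ \ \frac\sigma\phi(1-\cos\phi\xi)+\beta\Big).$$

The last column of the Jacobian is $\sigma(0,\cos\phi\xi,\sin\phi\xi)$, so the last two conditions in (2.3) hold. From (2.2), we find $A(v)=\operatorname{diag}(A_0,\kappa)$ and $b(v)=(b_0,s(\xi))$, where

$$s(\xi)=s_1\cos\phi\xi-\sigma\beta\sin\phi\xi+\frac{\sigma^2}\phi(\phi\xi-\sin\phi\xi). \tag{3.3}$$

Thus $s(0)=s_1$. Since $0<|\phi\xi_1|\le1$, we may choose $\beta$ so that $s(\xi_1)=0$.

The last condition in (3.2) gives $|s_1|\le\varepsilon|\xi_1|/4$. For $0<|t|\le1$ we have $|\cot t|\le1/|t|$ and $0\le(t-\sin t)/\sin t\le t^2/5$. Therefore

$$|\beta|\le\frac{|s_1|}{\varepsilon|\xi_1|}+\frac{\varepsilon\xi_1^2}5\le\frac9{20}.$$

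Hence $\|h(0)\|^2\le\frac14+\frac1{16}+(\frac9{20})^2<1$, and the problem belongs to $\mathcal P(\kappa,\varepsilon)$.

The map $\Phi_k$ depends only on $\xi$. At $\xi=0$, it returns a vector with last component $\xi_1$. At $\xi=\xi_1$, the right-hand side has last component zero, and so does the CG iterate. □

Multiplying $(b_0,s_1)$ by a positive number leaves $p$ unchanged, so the first two conditions in (3.2) can always be enforced by scaling.

**Theorem 3.3** *Suppose that $\kappa>2$.*

*(i) If $0<\varepsilon\le1$ and $\varepsilon(\kappa-1)^k>4\kappa+1$, there is a problem in $\mathcal P(\kappa,\varepsilon)$ for which Algorithm 2.1, started at the background, enters a cycle of period two.*

*(ii) For every sufficiently small $\varepsilon$, there are $k\le C\log(1/\varepsilon)$ and a problem in $\mathcal P(\kappa,\varepsilon)$ for which Algorithm 2.1, started at the background, enters an attracting cycle of period two, with*

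$$\|v^{j+1}-v^j\|\ge c\,\varepsilon^{1/(\Gamma-1)}\qquad\text{for all }j.$$

*(iii) The exponent $1/\Gamma$ in (2.14) cannot be increased, even if $A=A'$.*

**Proof.** For (i), choose $\chi>1$ so close to one that $\kappa/\chi>2$ and $(\kappa/\chi-1)^k>1+4\kappa/\varepsilon$. Let $A_0$ have $k+1$ distinct entries in $(1,\chi)$, and let $b_0$ have no zero component. For $s_1=0$, the residual polynomial has $k$ zeros in $(1,\chi)$, so that

$$|p(\kappa)|\ge(\kappa/\chi-1)^k>1+4\kappa/\varepsilon.$$

The strict inequality persists for small $s_1\neq0$, and Lemma 3.2 applies after scaling.

For (ii) and (iii), define, for $i=1,\dots,k+1$,

$$\vartheta_i=\frac{i\pi}{k+2},\qquad t_i=L(\cos\vartheta_i),\qquad\pi_i=\frac{2\sin^2\vartheta_i}{k+2}.$$

Let $A_0=\operatorname{diag}(t_i)$, and let $b_0$ have components $\sqrt{t_i\pi_i}$. Since $t_i-1\asymp1+\cos\vartheta_i$, we have

$$\|(A_0-I)^{-1/2}b_0\|^2\le\frac C{k+2}\sum_i(1-\cos\vartheta_i)\le C. \tag{3.4}$$

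If $U_j$ denotes the Chebyshev polynomial of the second kind, the polynomials $U_j\circ L^{-1}$, $0\le j\le k$, are orthonormal for the weights $\pi_i$ at the nodes $t_i$. Let $f$ and $g$ be the vectors of their values at $0$ and at $\kappa$. By (2.7),

$$f_j=(-1)^j\frac{\sinh(2(j+1)a)}{\sinh2a},\qquad g_j=\frac{\sinh(2(j+1)\Gamma a)}{\sinh2\Gamma a}.$$

The products $f_jg_j$ alternate in sign, and their moduli grow by a factor of at least $e^{2(\Gamma+1)a}$ at each step. Hence $c|f_kg_k|\le|f^Tg|\le|f_kg_k|$, and

$$\|f\|\asymp e^{2ka},\qquad\|g\|\asymp e^{2k\Gamma a},\qquad|f^Tg|\asymp e^{2k(\Gamma+1)a}.$$

Define

$$s_1=\frac{\sqrt\kappa}{\|g\|},\qquad p_*=\frac{f^Tg}{\|f\|^2},\qquad\zeta=1-\frac{(f^Tg)^2}{\|f\|^2\|g\|^2}.$$

Since $|f^Tg|\le\|f\|g_k$ and $g_k\le2\cosh(2\Gamma a)g_{k-1}$, we have $c\le\zeta\le1$.

For the right-hand side $(b_0,s)$, the coefficient vector $x$ of the residual polynomial in this basis minimizes $\|x\|^2+s^2(g^Tx)^2/\kappa$ subject to $f^Tx=1$. The Sherman-Morrison formula gives $p(\kappa)=p_*/(1+\zeta s^2/s_1^2)$. The last component of the iterate is therefore

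$$\Psi(s)=\frac s\kappa\Big(1-\frac{p_*}{1+\zeta s^2/s_1^2}\Big). \tag{3.5}$$

Writing $\xi_1=\Psi(s_1)$, we obtain, for all large $k$,

$$|p_*|\asymp e^{2k(\Gamma-1)a},\qquad s_1\asymp e^{-2k\Gamma a},\qquad|\xi_1|\asymp e^{-2ka}. \tag{3.6}$$

We now multiply $b_0$ and $s_1$ by a constant depending only on $\kappa$. By (3.4) and (3.6), we can do this so that the first two conditions in (3.2) hold and $\|(b_0,s_1)\|\le2\sqrt\kappa$. Relations (3.5) and (3.6) remain valid.

The right-hand sides $(b_0,0)$ and $(b_0,s_1)$ differ by $s_1\to0$, while their iterates differ by at least $|\xi_1|\asymp s_1^{1/\Gamma}$. This proves (iii).

For (ii), let $k$ be the smallest integer for which $|p_*|\ge2+8\kappa/\varepsilon$. By (3.6),

$$k\le C\log(1/\varepsilon),\qquad|p_*|\asymp1/\varepsilon,\qquad|\xi_1|\asymp\varepsilon^{1/(\Gamma-1)}.$$

Since $|p(\kappa)|\ge|p_*|/2$ for $s=s_1$, Lemma 3.2 provides a cycle of the required size.

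It remains to show that this cycle is attracting. The dynamics are those of the scalar map $\xi\mapsto\Psi(s(\xi))$, whose multiplier on the cycle is $\Psi'(s_1)s'(0)\,\Psi'(0)s'(\xi_1)$. From (3.3), $s''=O(\varepsilon^2)$ on $[-1,1]$. The slope of $s$ between $0$ and $\xi_1$ is $-s_1/\xi_1$, whose modulus is of order $\varepsilon$. Hence both $s'(0)$ and $s'(\xi_1)$ equal $-(s_1/\xi_1)(1+O(\varepsilon))$. From (3.5),

$$\kappa\Psi'(0)=1-p_*,\qquad\kappa\Psi'(s_1)=1-p_*\frac{1-\zeta}{(1+\zeta)^2},\qquad\frac{\kappa\xi_1}{s_1}=1-\frac{p_*}{1+\zeta}.$$

The multiplier is thus $1-\zeta+O(\varepsilon)$, which has modulus less than one for small $\varepsilon$. □

Theorems 3.1 and 3.3 together show that, for $\kappa>2$ and $\varepsilon\to0$,

$$\sup_{k\ge1}\ \sup_{\mathcal P(\kappa,\varepsilon)}\ \sup_{v^0\in\mathbb B}\ \limsup_{j\to\infty}\|v^{j+1}-v^j\|\ \asymp\ \varepsilon^{1/(\Gamma-1)}.$$

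The exponent equals $1$ for $\kappa=9$, about $0.18$ for $\kappa=100$ and about $0.015$ for $\kappa=10^4$. On the same problems, the exact Gauss-Newton iteration contracts by a factor $O(\varepsilon)$ at every step.

We also note that, with $G=I$, the quantity bounded in the dual Steihaug-Toint algorithms of (Gratton et al. 2010) is $\|w_k\|$, the distance to the background. On $\mathcal P(\kappa,\varepsilon)$, this truncation is inactive for radii exceeding $3/4$. We have not analyzed the effect of rejecting steps and reducing the radius.

## 4 Conclusions

Restarting each inner loop from the background turns the truncated Gauss-Newton method into a fixed-point iteration for the map taking the data of a linear system to its $k$-th CG iterate. We have determined the worst-case regularity of this map, up to constants depending on $\kappa$. Its residual has Lipschitz constant $O((\kappa-1)^k)$ and, for $\kappa>2$, the best Hölder exponent valid for all $k$ is $1/\Gamma(\kappa)$. The sensitivity theorem uses no least-squares structure, and applies to any positive definite system scaled to have its spectrum in $[1,\kappa]$.

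For the outer loop, $\kappa=2$ separates two regimes. Up to this value, weak nonlinearity ensures convergence for every inner budget. Beyond it, the admissible worst-case nonlinearity decreases geometrically with the budget, and attracting cycles of size $\varepsilon^{1/(\Gamma-1)}$ occur. These cycles are no larger, in order, than the inner truncation error, but they can prevent a stopping test on successive outer iterates from ever being met. This is a reason to prefer inner loops started from the current iterate.

Several questions remain open. Our results concern the worst case, and we have not tracked how the constants depend on $\kappa$. It would be useful to know how often cycles occur for statistically consistent data. The analysis also leaves out limited-memory preconditioners that change between outer loops, inner loops stopped by a tolerance, and rounding errors.

## Appendix: Proof of Lemma 2.1

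**Proof.** We construct a positive measure that turns the lemma into an inequality for linear factors. It is a combination of two harmonic measures of the interval $L([-1,1])$. The computation of their potentials is the classical one for balayage (Saff and Totik 1997), and we include it.

Define

$$D(u)=\frac{\Gamma\sinh2a}{\cosh2a+u}-\frac{\sinh2\Gamma a}{\cosh2\Gamma a-u}.$$

This function decreases on $(-\cosh2a,\cosh2\Gamma a)$. By (2.6), $D(1)=\Gamma\tanh a-\coth\Gamma a=0$. The image $\nu$ of the measure $D(\cos\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$ under $\vartheta\mapsto L(\cos\vartheta)$ is therefore positive.

For real $q$ with $0<|q|<1$, put

$$\Pi_q(u)=\frac{1-q^2}{1-2qu+q^2},\qquad z_q=L\Big(\frac{q+q^{-1}}2\Big).$$

With $q_0=-e^{-2a}$ and $q_1=e^{-2\Gamma a}$, we have $D=\Gamma\Pi_{q_0}-\Pi_{q_1}$, $z_{q_0}=0$ and $z_{q_1}=\kappa$. Since $\Pi_q(\cos\vartheta)$ is the Poisson kernel, $\nu$ has mass $\Gamma-1$.

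We claim that

$$\log|\lambda-\theta|+\int\log|t-\theta|\,d\nu(t)\le\Gamma\log\theta\qquad\text{for all }\lambda,\theta\in[1,\kappa]. \tag{A.1}$$

If $\theta>(\kappa+1)/2$, every point of $[1,\kappa]$ is within distance $\theta$ of $\theta$, and (A.1) is immediate. Otherwise $|\lambda-\theta|\le\kappa-\theta$, so it suffices to prove (A.1) for $\lambda=\kappa$ and $1\le\theta<\kappa$.

Write $\theta=L((w+w^{-1})/2)$, where either $|w|=1$ or $w=e^s$ with $0<s<2\Gamma a$. If $\ell$ is half the slope of $L$, then

$$|\theta-L(\cos\vartheta)|=\ell|w|\,|1-e^{i\vartheta}/w|\,|1-e^{-i\vartheta}/w|,\qquad|\theta-z_q|=\frac\ell{|q|}\,|1-qw|\,|1-q/w|.$$

Poisson's formula therefore gives

$$\frac1\pi\int_0^\pi\log|\theta-L(\cos\vartheta)|\,\Pi_q(\cos\vartheta)\,d\vartheta=\log(\ell|w|)+2\log|1-q/w|=\log|\theta-z_q|+\log|q|+G_q(w),$$

where $G_q(w)=\log|(w-q)/(1-qw)|$. Since $\Gamma\log|q_0|=\log|q_1|$, we obtain

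$$\log(\kappa-\theta)+\int\log|t-\theta|\,d\nu(t)=\Gamma\log\theta+\Gamma G_{q_0}(w)-G_{q_1}(w).$$

Both functions $G_q$ vanish for $|w|=1$. For $w=e^s$, direct differentiation gives $\frac d{ds}G_q(e^s)=\Pi_q(\cosh s)$. Thus $\Gamma G_{q_0}-G_{q_1}$ vanishes at $s=0$ and has derivative $D(\cosh s)\le0$. This proves (A.1).

We now sum (A.1) over the zeros of $Q$. The leading coefficient contributes equally to both sides because $\nu$ has mass $\Gamma-1$. Hence

$$\log|Q(\lambda)|+\int\log|Q|\,d\nu\le\Gamma\log|Q(0)|\qquad(1\le\lambda\le\kappa). \tag{A.2}$$

It remains to bound the integral from below, independently of the degree. Boole's lemma (see Loomis 1946) states that, for real $\theta_i$ and positive $c_i$ and $y$, the set of real $t$ where $|\sum_ic_i/(t-\theta_i)|>y$ has Lebesgue measure $2\sum_ic_i/y$. We apply it separately to the positive and negative residues in

$$\frac1{Q(t)}=\sum_i\frac1{Q'(\theta_i)(t-\theta_i)}.$$

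The set where $1/|Q|>y$ then has Lebesgue measure at most $4\kappa^2/y$.

Since $D$ is bounded on $[-1,1]$, the measure $\nu$ is dominated by a multiple of the arcsine measure of $L([-1,1])$. Hence $\nu(E)\le C|E|^{1/2}$ for every measurable set $E$ of Lebesgue measure $|E|$. Consequently,

$$-\int\log|Q|\,d\nu\le\int_1^\infty\nu\{1/|Q|>y\}\,\frac{dy}y\le C\int_1^\infty y^{-3/2}\,dy\le C.$$

Substituting this bound in (A.2) completes the proof. □
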